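# Minimizing Nonnegative Linear Functions over Path-Length Matrices: A Tight Approximation Bound under the Unique Games Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract** The *Path-Length Matrix* (PLM) of an *Unrooted Binary Tree* (UBT) records the number of edges between any two of its $n$ leaves. We study the minimization of a linear function over PLMs whose coefficients are nonnegative and sum to one. A balanced tree always has value $O(\log n)$. We give a deterministic polynomial-time algorithm that, whenever the optimum is at most $\varepsilon\log n$ for a small $\varepsilon$, finds a tree of value
$$O\!\left(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right)\varepsilon\log n .$$
We then prove that, under the Unique Games Conjecture, improving this bound by more than an absolute constant factor is $\mathcal{NP}$-hard for every fixed small $\varepsilon$. The problem thus has an $O(\log\log n/\log\log\log n)$-approximation algorithm and, under the conjecture, no constant-factor one unless $\mathcal P=\mathcal{NP}$. The ratio of the algorithm is constant when all coefficients are $O(1/n)$, which covers the minimization of the cross-entropies of $n$ equally important sources.

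**Keywords** combinatorial optimization · path-length matrices · unrooted binary trees · Kraft's equality · cross-entropy · approximation algorithms · unique games

## 1 Introduction

Let $T$ be an *Unrooted Binary Tree* (UBT), that is, a tree with leaves $1,\dots,n$, $n\ge3$, whose other nodes have degree 3. Its *Path-Length Matrix* (PLM) has as entry $\tau_{ij}$ the number of edges between leaves $i$ and $j$. Catanzaro, Pesenti, Sapucaia, and Wolsey [3] characterized the set $\Theta_n$ of these matrices and applied their results to the balanced minimum evolution problem, whose objective is nonlinear in $\tau$. They left open the study of linear objectives, and singled out the minimization of the cross-entropies of $n$ sources.

We consider the following *Linear Path-Length Problem* (LPLP). Given rational weights $w_{ij}=w_{ji}\ge0$ with $\sum_{i<j}w_{ij}=1$, find
$$\mathrm{OPT}=\min_{\tau\in\Theta_n}\ \sum_{i<j}w_{ij}\tau_{ij}. \tag{1}$$
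We call the objective value of a tree its *cost*.

Cross-entropies fit into (1) as follows. By Kraft's equality, row $i$ of a PLM defines a probability distribution $q_{ij}=2^{1-\tau_{ij}}$ on the other leaves. Let source $i$ have distribution $p_{ij}$ and importance $\alpha_i\ge0$, with $\sum_i\alpha_i=1$. The mean cross-entropy $\sum_i\alpha_i\sum_jp_{ij}\log(1/q_{ij})$ equals the cost minus one, for $w_{ij}=\alpha_ip_{ij}+\alpha_jp_{ji}$. Every $w$ arises in this way. Since the cost is at least 2, the two objectives are within a factor of 2.

A balanced tree costs at most $2\lceil\log n\rceil$ whatever the weights, so the question is how much of a possible saving over $\log n$ can be realized efficiently. Put
$$\psi(x)=\frac{\log(x+16)}{\log\log(x+16)}\qquad(x\ge0).$$
We show that if $\mathrm{OPT}\le\varepsilon\log n$, then a tree of cost $O(\varepsilon\,\psi(1/\varepsilon)\log n)$ can be found in polynomial time (Theorem 1). Our main result is a matching lower bound under the Unique Games Conjecture, for every fixed small $\varepsilon$ (Theorem 2). For equally important sources the algorithm has a constant ratio.

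Section 2 collects the known results that we use. Section 3 provides a partitioning subroutine, and Section 4 contains the algorithm. Section 5 constructs the hard instances, and Section 6 bounds the cost of their trees from below. Section 7 lists open questions.

### Some background on the LPLP

The cost of a tree is the total traffic on its edges when $w_{ij}$ units are routed between $i$ and $j$. Seymour and Thomas [23] studied the maximum traffic, and Mirzaei [20] proved that minimizing the total is $\mathcal{NP}$-hard. Entropy lower bounds for such objectives are standard in demand-aware network design [1]. The variant in which the communicating parties occupy all nodes of the tree is also $\mathcal{NP}$-hard [2], and it has good approximation algorithms when the demands form an unweighted tree [10,24]. For (1) with general weights, we know of no published ratio better than $O(\log n)$, and of no published hardness of approximation.

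The subroutine concerns partitions with at most $k$ terminals per part. For these, a ratio $O(\log k)$ is known in polynomial time [17], and a ratio 2 in time $n^{k+O(1)}$ [8]. Neither suffices here, so we prove the version that we need. It uses the optimality condition behind flow-based cut improvement [16], called stability in [18], and a deterministic form of the rounding of Kleinberg and Tardos [15].

The lower bound borrows two ideas. The first is a long-code test that forces solutions without influential coordinates to be almost constant [5,13], used for labeling problems by Manokaran et al. [19]. The second is that $m$ small changes in independent distributions can be coupled jointly at only $\sqrt m$ times the price of one [14,22]. We show that a cheap tree cannot imitate this coupling, because it must deal with the $m$ coordinates essentially in order. We then make this obstruction act at many scales on the same demands.

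## 2 Notation, definitions, and known results

Logarithms are in base 2, $[n]=\{1,\dots,n\}$, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. For a vector $y$ we write $y(S)=\sum_{a\in S}y_a$. For disjoint sets $S$ and $S'$, $w(S,S')$ is the total weight between them.

**Proposition 1** (Kraft's equality; see [3,4]) *Let $T$ be a UBT.*

*(i) For each edge of $T$, the sum of $2^{-\tau_{ij}}$ over the pairs $\{i,j\}$ whose path contains that edge is $1/2$. In particular, $\sum_{j\ne i}2^{-\tau_{ij}}=1/2$ for each leaf $i$.*

*(ii) At most $2^{s+1}$ leaves lie within $s$ edges of any node.*

Both statements follow because $\sum2^{-\text{depth}}=1$ over the leaves of a full rooted binary tree.

We will build rooted trees in which each node has at most two children. Deleting unused branches and suppressing nodes of degree 2 turns such a tree into a UBT without increasing any path-length. To *join* $p$ rooted trees means to place their roots at the leaves of a binary tree of depth $\lceil\log p\rceil$.

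A *unique game* with $R$ labels is a probability distribution on constraints $(u,v,\pi)$. Here $u$ and $v$ belong to disjoint sets $U$ and $V$, and $\pi$ is a permutation of $[R]$. A labeling $\sigma:U\cup V\to[R]$ satisfies the constraint if $\sigma(u)=\pi(\sigma(v))$. The *value* of the game is the maximum, over labelings, of the probability of satisfaction.

**Conjecture 1** (Unique Games Conjecture; Khot [11]) *For every $\eta\in(0,1/2)$ there is an $R$ for which it is $\mathcal{NP}$-hard to distinguish games with $R$ labels and value at least $1-\eta$ from those of value at most $\eta$.*

Let $A$ be a finite set with the uniform distribution, and let $f:A^R\to[0,1]$. We denote by $\mathrm{Inf}^{\le\delta}_j(f)$ the degree-$\delta$ influence of coordinate $j$ [12,21]. These influences are convex in $f$, are at most 1, and sum to at most $\delta$. A *$\nu$-noisy copy* of $x\in A^R$ is obtained by resampling each entry independently with probability $\nu$.

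**Proposition 2** (Majority is Stablest; Mossel, O'Donnell, and Oleszkiewicz [21]) *For every $A$, $\nu\in(0,1)$, and $\gamma>0$, there are $\delta$ and $\vartheta>0$ with the following property for all $R$. If $f:A^R\to[0,1]$ has mean $\mu$ and $\mathrm{Inf}^{\le\delta}_j(f)\le\vartheta$ for all $j$, then a uniform $x$ and a $\nu$-noisy copy $\tilde x$ satisfy*
$$\mu-\mathbb E[f(x)f(\tilde x)]\ \ge\ \tfrac12\sqrt\nu\,\mu(1-\mu)-\gamma .$$

The theorem in [21] gives the stronger Gaussian bound $\frac1{2\pi}\int_0^{\arccos(1-\nu)}e^{-t^2/(1+\cos z)}dz-\gamma$, where $t$ is the normal quantile of $\mu$. The form above follows from three facts: the integrand is nonincreasing, extending the integral to $\pi/2$ gives $\mu(1-\mu)$, and $\arccos(1-\nu)\ge\sqrt{2\nu}$.

**Proposition 3** (Margulis–Gabber–Galil expanders and the mixing lemma; see [9]) *There is an absolute constant $D$ such that, for every perfect square $Q$, one can construct in time polynomial in $Q$ a $D$-regular multigraph on $[Q]$ whose uniform directed edge $(e^0,e^1)$ satisfies*
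$$\Pr[e^0\in X,\ e^1\in Y]\le\frac{|X||Y|}{Q^2}+\frac{\sqrt{|X||Y|}}{4Q}\qquad\forall\,X,Y\subseteq[Q].$$

## 3 Partitioning a set with terminals

In this section $X$ is a finite set with nonnegative rational weights $w$ on its pairs, $K\subseteq X$ is a set of *terminals*, and $k\ge1$ is an integer. We put $c(S)=w(S,X\setminus S)$. The *weight* of a partition is the total weight of the pairs that it separates.

**Proposition 4** *Given a rational vector $y\ge0$ supported on $K$, one can in polynomial time either find a set $S$ with $|S\cap K|\le2k^3$, $y(S)>0$, and $c(S)\le3y(S)$, or certify that $c(S)\ge y(S)$ whenever $|S\cap K|\le k$.*

*Proof* For each $v$ with $y_v>0$, consider the following linear system in $x\in[0,1]^X$ and free variables $t_{ab}$, $a\neq b$:
$$
\begin{aligned}
&x_v=1,\qquad x(K)\le k,\qquad \textstyle\sum_ay_ax_a\le ky_v,\\
&t_{ab}+t_{ba}\ge w_{ab}|x_a-x_b|,\qquad t_{ab}\ge w_{ab}(x_a-2x_b),\qquad \textstyle\sum_bt_{ab}\le y_ax_a .
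\end{aligned}\tag{2}
$$

Suppose that some set with at most $k$ terminals has $c-y<0$. Let $S$ minimize $c-y$ among its subsets, and let $v\in S$ maximize $y_v$. Then $y_v>0$. Comparing $S$ with $S\setminus Y$ gives
$$w(Y,X\setminus S)-y(Y)\le w(Y,S\setminus Y)\qquad\forall\,Y\subseteq S.$$
By Gale's flow theorem [6], there is an antisymmetric $t$ on $S$ with $|t_{ab}|\le w_{ab}$ and $\sum_{b\in S}t_{ab}\le y_a-w(\{a\},X\setminus S)$ for all $a\in S$. Set $t_{ab}=w_{ab}$ for $a\in S$, $b\notin S$, and $t_{ab}=0$ for $a\notin S$. Together with the indicator vector of $S$, this solves (2). Hence, if all the systems are infeasible, we have the required certificate.

Now let $(x,t)$ solve (2). Put $S_h=\{a:x_a\ge h\}$ and
$$G(h)=\int_h^1\big(c(S_z)-y(S_z)\big)\,dz .$$
Sum the last constraints of (2) over $a\in S_h$. For $b\notin S_h$ we have $x_a-2x_b\ge(x_a-h)-h$. Therefore
$$\int_h^1c(S_z)\,dz-h\,c(S_h)\le\int_h^1y(S_z)\,dz+h\,y(S_h),$$
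that is, $G(h)\le h\,(c(S_h)+y(S_h))$.

Let $h_0=1/(2k^2)$, and suppose that $c(S_h)>3y(S_h)$ for all $h\in[h_0,1]$. On this interval, except at finitely many points,
$$G(h)\le2h\,(c(S_h)-y(S_h))=-2hG'(h).$$
So $\sqrt h\,G(h)$ is nonincreasing there. Since $v\in S_h$, we have $G(1/2)>y_v$, and hence $G(h_0)>ky_v$. However, summing the last constraints of (2) over all of $X$ gives
$$G(h_0)\le\sum_{\{a,b\}}w_{ab}|x_a-x_b|\le\sum_ay_ax_a\le ky_v,$$
a contradiction. Thus some $S_h$ with $h\ge h_0$ has $c(S_h)\le3y(S_h)$. It contains $v$ and at most $k/h_0=2k^3$ terminals. □

**Proposition 5** *Let $\kappa$ be the least weight of a partition of $X$ with at most $k$ terminals per part. One can find in polynomial time a partition of weight at most $32\kappa$ with at most $2k^3$ terminals per part.*

*Proof* Scale the weights to integers. The case $\kappa=0$ is recognized and solved by connected components, so let $\kappa\ge1$. For $\Lambda=1,2,4,\dots$, apply the ellipsoid method [7] to the system
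$$y\in\mathbb R^K_{\ge0},\qquad y(K)=\Lambda,\qquad y(S\cap K)\le c(S)\quad\text{whenever }|S\cap K|\le2k^3,$$
using Proposition 4, applied to $y/4$, as separation oracle. Any set that the oracle returns gives a violated inequality. If it returns a certificate, summing over the parts of an optimal partition gives $\Lambda\le8\kappa$, and we double $\Lambda$.

For some $\Lambda\le16\kappa$, therefore, the method proves infeasibility using polynomially many sets. By duality, we can compute multipliers $z_S\ge0$ on these sets such that $\sum_Sz_Sc(S)\le16\kappa$ and $\chi_a:=\sum_{S\ni a}z_S\ge1$ for all terminals $a$.

Add the sets $\{a:\chi_a<h\}$, $0<h\le1$, giving each distinct set as multiplier the length of its range of $h$. These sets contain no terminals, and they contribute at most $\sum w_{ab}|\chi_a-\chi_b|\le16\kappa$. Every element is now covered at least once, and $\sum_Sz_Sc(S)\le32\kappa$.

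Let $\lambda_{ab}$ be the total multiplier of the sets that separate $a$ from $b$. Starting with $Y=X$, choose a set $S$ of the family that meets $Y$ and satisfies
$$w(S\cap Y,Y\setminus S)\le\sum_{\{a,b\}\subseteq Y,\ \{a,b\}\cap S\ne\emptyset}w_{ab}\lambda_{ab}.$$
Such a set exists. Indeed, when summed with the multipliers $z_S$, the left-hand sides give $\sum_{\{a,b\}\subseteq Y}w_{ab}\lambda_{ab}$, and the right-hand sides give at least as much. Make $S\cap Y$ a part, remove it from $Y$, and repeat until $Y$ is empty. Each pair occurs on the right at most once, so the partition has weight at most $\sum w_{ab}\lambda_{ab}\le32\kappa$. □

## 4 An approximation algorithm for the LPLP

Let $\tau^*$ be the PLM of an optimal tree $T^*$, and let $\Delta=n\max w_{ij}\le n$. Give each leaf the *mass* and *level*
$$\mu_a=\frac1n+\max_bw_{ab},\qquad l_a=\lfloor\log(n\mu_a)\rfloor .$$
Then $\mu([n])\le3$ and $0\le l_a\le H:=\log(1+\Delta)$.

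**Proposition 6** $\sum_{a<b}w_{ab}|l_a-l_b|\le2\,\mathrm{OPT}$.

*Proof* Let $d_a=\sum_bw_{ab}$. If $w_{ab}>0$ and $\mu_a\ge\mu_b$, then $\mu_a/\mu_b\le d_a/w_{ab}$. Hence the sum is at most $1+\sum_a\sum_bw_{ab}\log(d_a/w_{ab})$. By Kraft's equality and Gibbs' inequality, the inner sum is at most $\sum_bw_{ab}(\tau^*_{ab}-1)$. The total is at most $1+2(\mathrm{OPT}-1)$. □

**Proposition 7** *Let $s\ge1$ be an integer, and let $K\subseteq X\subseteq[n]$ satisfy $\mu_a\le2^{2s}\mu_b$ for all $a\in X$ and $b\in K$. Then $X$ has a partition with at most $2^{4s}$ elements of $K$ per part and weight at most*
$$\sum_{\{a,b\}\subseteq X:\ \tau^*_{ab}>s}w_{ab}\ +\ 2^{-s}\mu(K).$$

*Proof* Let $k=2^{4s}$. We may assume that $K\neq\emptyset$. Root $T^*$ at a leaf. While the component of the root contains more than $k$ elements of $K$, detach from it a minimal rooted subtree with at least $k/2$ of them. By minimality, this subtree contains fewer than $k$. At most $2|K|/k$ edges are removed, and the components induce a partition of $X$.

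By Proposition 1, each removed edge separates at most $2^{s-1}$ pairs with $\tau^*_{ab}\le s$. Each pair in $X$ has weight at most $2^{2s}\mu(K)/|K|$. The product of these three bounds is $2^{-s}\mu(K)$. □

### 4.1 The recursive construction

Fix integers $s_0\ge1$ and $r\ge2$, and put $s_i=s_0r^i$. Let $p\ge0$ be the least index with $s_p>H$, and fix a shift $\omega\in\{0,\dots,s_p-1\}$.

An *$i$-group* is a set of at most $2^{13s_i}$ leaves whose shifted levels $l_a+\omega$ lie in one interval $[js_i,(j+1)s_i)$, $j\in\mathbb Z$. The set $[n]$ is an $i$-group for the least $i>p$ with $13s_i\ge\log n$, and the recursion starts there.

The tree of a $0$-group is the join of its leaves. For an $i$-group $Y$ with $i\ge1$, write $s=s_{i-1}$ and proceed as follows.

1. Split the interval of $Y$ into $r$ intervals of length $s$. This divides $Y$ into *layers* $Y_1,\dots,Y_r$ of increasing level. Put $Y_0=\emptyset$.
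2. For each $t\in[r]$, apply Proposition 5 with $X=Y_1\cup\dots\cup Y_t$, $K=Y_{t-1}\cup Y_t$, and $k=2^{4s}$. This gives a partition $\Pi_t$ with at most $2^{13s}$ terminals per part.
3. Let $\bar\Pi_t$ be the common refinement of $\Pi_t,\dots,\Pi_r$ on $Y_1\cup\dots\cup Y_t$. The *pieces* are the nonempty sets $C\cap Y_t$ with $C\in\bar\Pi_t$. If $C\subseteq C'\in\bar\Pi_{t+1}$ and $C'\cap Y_{t+1}\ne\emptyset$, then $C'\cap Y_{t+1}$ is the *parent* of $C\cap Y_t$. Each piece is an $(i-1)$-group and has at most $2^{13s}$ children.
4. Build the tree of each piece recursively. In increasing order of $t$, form the *extended tree* of each piece by joining its own tree with the extended trees of its children. Finally, join the extended trees of all pieces without a parent.

**Theorem 1** *There is a deterministic polynomial-time algorithm for the LPLP whose output has cost $O\big(M\,\psi(\log(1+\Delta)/M)\big)$ for every $M\ge\mathrm{OPT}$. In particular, if $\mathrm{OPT}\le\varepsilon\log n$, the cost is $O(\varepsilon\,\psi(1/\varepsilon)\log n)$.*

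*Proof* Each join that forms an extended tree has depth at most $14s_{i-1}$, and the final join has depth at most $13s_i$. The tree of an $i$-group is therefore at most $27s_i$ deeper than the deepest tree of its pieces. By induction, its depth is at most $54s_i$.

Pairs in a common $0$-group contribute at most $26s_0$ to the cost. Any other pair $\{a,b\}$ lies in different pieces of a unique $i$-group $Y$. We distinguish three cases, with $s=s_{i-1}$.

*(a) Some $\Pi_t$ separates the pair.* Its path-length is at most $108rs$. Each instance in Step 2 satisfies the hypothesis of Proposition 7, and the $i$-groups of the recursion are disjoint. Thus these pairs contribute at most
$$\sum_{i\ge1}108rs_{i-1}\cdot32r\Big(\sum_{\tau^*_{ab}>s_{i-1}}w_{ab}+3\cdot2^{-s_{i-1}}\Big)=O(r^2\,\mathrm{OPT}),$$
because the $s_i$ grow geometrically.

*(b) The indices of the two layers differ by at least two.* Then $|l_a-l_b|>s$, so the path-length is at most $108r|l_a-l_b|$. By Proposition 6, these pairs contribute $O(r\,\mathrm{OPT})$.

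*(c) Neither holds.* Then the piece of one leaf is the parent of the piece of the other, and the path-length is at most $2\cdot54s+3\cdot14s=150s$. If $s>s_p$, all shifted levels are below $s$ and this case does not occur. If $s\le s_p$, a uniformly random shift puts $a$ and $b$ in different intervals of length $s$ with probability at most $|l_a-l_b|/s$. By Proposition 6, for some shift these pairs contribute $O((p+1)\,\mathrm{OPT})$.

The cost for the best shift is thus $O(s_0+(r^2+p)\,\mathrm{OPT})$. The algorithm tries all $s_0,r\le n$ and all shifts, and returns the best tree. Each run solves polynomially many instances of Proposition 5.

Since every tree costs less than $n$, we may assume that $M\le n$. Take $s_0=\lceil M\rceil$ and $r=\lceil\log^{1/3}(H/M+16)\rceil$. Then both $r^2$ and $p\le1+\log_r(H/M+16)$ are $O(\psi(H/M))$. □

**Corollary 1** *The LPLP has an $O(\log\log n/\log\log\log n)$-approximation algorithm. The mean cross-entropy of $n$ equally important sources can be minimized within a constant factor in polynomial time.*

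*Proof* Take $M=\mathrm{OPT}\ge2$. In general $\Delta\le n$, and $\Delta\le2$ when all $\alpha_i=1/n$. □

## 5 A family of hard instances

Fix an integer $J\ge2$, which will be the number of scales. Let $g$ be the least integer with $(\sqrt{32}/7)^g\le1/J$, and put
$$m=32^g\le32J^{17},\qquad k=2\cdot7^g,\qquad A=[k^3]^{2m}.$$
An element of $A^R$ is called a *table*.

### 5.1 A test and a coupling

Given a unique game, the *test* draws $u$ from its marginal distribution, and then two conditionally independent constraints $(u,v,\pi)$ and $(u,v',\pi')$. It also draws a uniform table $z$ and a $J^{-2}$-noisy copy $\tilde z$. It outputs
$$(v,x)=(v,z\circ\pi)\qquad\text{and}\qquad(v',x')=(v',\tilde z\circ\pi').$$
In each output, the vertex follows the marginal distribution of the game on $V$, and the table is uniform and independent of the vertex.

**Proposition 8** *There is an $\eta=\eta(J)>0$ for which the following statements hold.*

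*(i) If $\sigma$ has value at least $1-\eta$, then $\Pr[x(\sigma(v))\ne x'(\sigma(v'))]\le2/J^2$.*

*(ii) If the game has value at most $\eta$, and $x^*$ is an independent uniform table, then every map $F$ on $V\times A^R$ satisfies*
$$\Pr[F(v,x)\ne F(v,x^*)]\le2J\Pr[F(v,x)\ne F(v',x')]+\tfrac1{100}.$$

*Proof* In (i), disagreement requires a violated constraint or a resampled entry at $\sigma(u)$. This has probability at most $2\eta+J^{-2}$, and we take $\eta\le1/(2J^2)$.

For (ii), color the values of $F$ independently and uniformly with 0 and 1. In expectation this halves both probabilities. It therefore suffices to treat Boolean $F$, with additive term $1/200$.

Let $f_v=F(v,\cdot)$, and let $f_u(z)=\mathbb E[f_v(z\circ\pi)\mid u]$ have mean $\mu_u$. By concavity, the left-hand side is at most $2\,\mathbb E[\mu_u(1-\mu_u)]$. The probability on the right equals $2\,\mathbb E[\mu_u-f_u(z)f_u(\tilde z)]$.

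Apply Proposition 2 with $\nu=J^{-2}$ and $\gamma=1/(1600J)$. Call $u$ *exceptional* if $\mathrm{Inf}_j^{\le\delta}(f_u)>\vartheta$ for some $j$. We obtain the required inequality with additive term $1/400+\Pr[u\text{ is exceptional}]$.

The last probability is bounded by the usual decoding [12]. Label an exceptional $u$ by such a $j$. By convexity, at least a fraction $\vartheta/2$ of its constraints have $\mathrm{Inf}^{\le\delta}_{\pi^{-1}(j)}(f_v)\ge\vartheta/2$. Label each $v$ by a random one of its at most $2\delta/\vartheta$ coordinates with influence at least $\vartheta/2$, if it has any. This shows that $\Pr[u\text{ is exceptional}]\,\vartheta^2/(4\delta)\le\eta$. It remains to take $\eta\le\vartheta^2/(1600\delta)$. □

For a *phase* $\theta\in\mathbb Z_k$, let $|\theta|$ be its cyclic distance from 0. Let $y$ be the number $4|\theta|/k-1/2$ truncated to $[0,1]$, and put $\varphi(\theta)=3y^2-2y^3$. This is a multiple of $k^{-3}$. It equals 0 for $|\theta|\le k/8$ and 1 for $|\theta|\ge3k/8$.

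For a vector of phases $\theta\in\mathbb Z_k^{2m}$ and $\alpha\in A$, define $\beta(\theta,\alpha)\in\{0,1\}^{2m}$ by setting $\beta_t=1$ exactly when $\alpha_t\le k^3\varphi(\theta_t)$.

**Proposition 9** *For all $\theta\in\mathbb Z_k^{2m}$ and $\xi\in\{\pm1\}^{2m}$, there is a permutation $\Phi_{\theta,\xi}$ of $A$ such that a uniform $\alpha\in A$ satisfies*
$$\Pr[\beta(\theta,\alpha)\ne\beta(\theta+\xi,\Phi_{\theta,\xi}(\alpha))]\le7/J.$$

*Proof* The bits of $\beta(\theta,\alpha)$ are independent, with means $\varphi(\theta_t)$. As functions of $y$, both $\sqrt\varphi$ and $\sqrt{1-\varphi}$ are $\sqrt3$-Lipschitz. A unit change of phase therefore changes the law of one bit by at most $6(4/k)^2$ in the squared Hellinger distance $\|\sqrt P-\sqrt{P'}\|_2^2$.

This quantity is subadditive over independent coordinates, and it bounds the square of the total variation distance. So the laws of $\beta(\theta,\alpha)$ and $\beta(\theta+\xi,\alpha)$ are within total variation distance $\sqrt{192m}/k\le7/J$. For each bit vector, match as many of its preimages under the two maps as possible, and complete the matching arbitrarily to a permutation. □

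### 5.2 The instance

The leaves will be the prefixes of a random word. The word consists of *slots*, each with an integer *length*, arranged recursively as follows.

- A *$0$-window* is one *plain* slot of length $\ell_0=1$.
- For $1\le i\le J$, an *$i$-block* is one *coded* slot of length $\ell_{i-1}$, followed by $J-1$ consecutive $(i-1)$-windows.
- An *$i$-window* consists of $2m$ consecutive $i$-blocks. Its length is $\ell_i=2mJ\ell_{i-1}$.

The whole word is a concatenation of $J$-windows of total length $L$. For each $i\in\{0,\dots,J\}$, the $i$-windows are disjoint and have total length
$$L(1-1/J)^{J-i}\ge L/4. \tag{3}$$
Put $B=|V|\,k^{3R+1}D$, and let $N$ be the least power of 4 with $N\ge10^4(L+1)^3B^L$.

The random word $Z$ is generated from mutually independent *data*. Each plain slot displays a uniform element of $[N]$. Each $i$-window with $i\ge1$ draws the following:

- a vertex $v$ from the marginal distribution on $V$;
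- a uniform table $x$;
- uniform phases $\theta\in\mathbb Z_k^{2m}$;
- for each $t\in[2m]$, a uniform directed edge $e_t=(e_t^0,e_t^1)$ of the graph of Proposition 3 on $[N^{\ell_{i-1}}]$.

The coded slot that opens the $t$-th block of this window displays $v$, $\theta_t$, the $t$-th components of the $R$ entries of $x$, and $e_t$. There are two exceptions: *$e_t^1$ is omitted if $\varphi(\theta_t)=0$, and $e_t^0$ is omitted if $\varphi(\theta_t)=1$.*

The leaves of the instance are all the prefixes of $Z$ that have positive probability, including the empty one. Write $|a|$ for the total length of the slots of a prefix $a$. A slot of length $\ell$ has at most $BN^\ell$ possible contents. Given the phases, it displays an independent uniform element of $[N^\ell]$. Hence
$$\text{there are at most }B^LN^d\text{ prefixes of length }d,\text{ each of probability at most }N^{-d}. \tag{4}$$
In particular, $N^L\le n\le N^{L+1}$.

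The unnormalized weights $\hat w$ are the sum of the distributions of the following random pairs, each multiplied by the stated factor.

- *Prefix pairs*, with factor 1 for each slot: the prefixes of $Z$ just before and just after the slot.
- *Shift pairs*, with factor 1 for each $i$-window, $i\ge1$: the prefix of $Z$ that ends with the window, and the prefix obtained when the data $(\theta,x)$ of this window are replaced by $(\theta+\xi,\Phi_{\theta,\xi}\circ x)$. Here $\xi\in\{\pm1\}^{2m}$ is uniform.
- *Test pairs*, with factor $J$ for each $i$-window, $i\ge1$: two prefixes that end with the window, whose data $(v,x)$ for this window are the two outputs of the test. All their other data coincide.

Each member of each pair is distributed as a prefix of $Z$. Pairs with equal members are discarded. There are between $L/4$ and $L$ slots, and at most $L/(mJ)$ windows with $i\ge1$. So the total weight lies in $[L/4,2L]$, and dividing by it gives $w$. For fixed $J$, $L$, and $R$, the construction takes polynomial time.

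From now on, $d(\cdot,\cdot)$ denotes the number of edges between two nodes of a tree divided by $\log N$.

**Proposition 10** *If the game has value at least $1-\eta$, then $\mathrm{OPT}=O(\log N)$.*

*Proof* Let $\sigma$ be an optimal labeling. We decode a prefix slot by slot. A plain slot keeps its content. The coded slot that opens the $t$-th block of a window becomes $e_t^{\beta_t}$, where $\beta=\beta(\theta,x(\sigma(v)))$. The slot displays both this endpoint and everything needed to compute $\beta_t$.

Written in binary, the decoded form of a prefix $a$ is a string of $|a|\log N$ bits. At most $B^L\le N$ prefixes have the same string. Take the complete binary tree of strings, and attach to each node the join of the prefixes decoded to it. Splitting the nodes that have three children at most doubles the distances. Thus, if the strings of $a$ and $b$ share their first $c\log N$ bits, then
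$$d(a,b)=O(1+|a|+|b|-2c).$$

The prefix pairs therefore contribute $O(L)$ to $\sum\hat w_{ab}d(a,b)$. Now consider a shift or test pair of an $i$-window. The two strings agree before the window, so the distance is $O(\ell_i)$. If the two vectors $\beta$ of this window coincide, the strings are equal and the distance is $O(1)$. By Propositions 8(i) and 9, the window contributes
$$O\Big(J+\ell_i\Big(\frac7J+J\cdot\frac2{J^2}\Big)\Big)=O(J+\ell_i/J).$$
There are at most $L/\ell_i$ such windows for each $i\in[J]$, so the total is $O(L)$. Multiplying by $\log N$ and normalizing gives the statement. □

## 6 Bounding the cost of an arbitrary UBT

Fix any UBT $T$ on the leaves of the instance. Define the *height* of a node $P$ of $T$ by
$$h(P)=\min_{a\text{ leaf}}\big(|a|+d(a,P)\big).$$
This function is 1-Lipschitz with respect to $d$, and $h(a)\le|a|$ for every leaf $a$. Call a word *typical* if each of its prefixes $b$ has $h(b)\ge|b|-1$.

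**Proposition 11** *The word $Z$ is typical with probability at least $1-\zeta$, where $\zeta=2\cdot10^{-4}/(L+1)$.*

*Proof* If $h(b)<|b|-1$, then $d(a,b)<|b|-1-|a|$ for some leaf $a$. Fix $|a|$ and $|b|$. By (4) and Proposition 1(ii), at most $B^LN^{|a|}\cdot2N^{|b|-1-|a|}$ prefixes $b$ have this property. Their total probability is at most $2B^L/N$. Now sum over the at most $(L+1)^2$ pairs of lengths. □

The *$z$-clusters* are the components that remain when every edge of $T$ with an endnode of height below $z$ is deleted. They form a partition that becomes finer as $z$ increases. By the Lipschitz property,
$$a\text{ and }b\text{ lie in different }z\text{-clusters}\ \Longrightarrow\ d(a,b)>h(a)-z. \tag{5}$$

### 6.1 Changing the phases of one window

Fix an $i$-window with $i\ge1$, preceded by slots of total length $o$. Let $p=J\ell_{i-1}$ be the length of its blocks, so that $\ell_i=2mp$. For $0\le t\le2m$, let $Z[t]$ be the prefix of length $o+tp$.

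We show that, unless many prefix pairs are far apart in $T$, moving all the phases by one step with the table *unchanged* changes the cluster of $Z[2m]$ with constant probability. This part of the argument does not depend on the value of the game.

An *interval of rank* $j\in\{0,\dots,g\}$ is a set $I=(a,b]=\{a+1,\dots,b\}\subseteq[m]$ such that $b-a=32^j$ divides $a$. An interval of positive rank has 32 *children*, of rank $j-1$. For each interval, put $\hat I=(a,2b-a]$ and
$$F_I(Z)=\text{the }(o+bp)\text{-cluster of }Z[2b-a].$$
We say that $Z$ is *bad for $I$* if it is not typical, or if one of the following holds.

- $I$ has rank $j\ge1$, and some prefix pair of $Z$ in the blocks $\hat I$ has distance at least $32^jp/64$.
- $I$ has rank 0, and the sum of $\min(d,p)$ over the prefix pairs of $Z$ in the blocks $\hat I$ with distance $d\ge\ell_{i-1}/2$ is at least $p/3$.

Let $\epsilon_I$ be the probability that $Z$ is bad for $I$.

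Each interval has a *step vector* $s^I\in\mathbb Z^{2m}$. For $I=[m]$ it is the all-ones vector. All children of $I=(a,b]$ have the same step vector, obtained from $s^I$ by multiplying the entries with $t>a$ by 7. Thus, if $I=(a,b]$ has rank $j$, then $s^I_t=7^{g-j}$ for all $t>a$.

Let $\xi\in\{\pm1\}^{2m}$ be uniform and independent of the data. Let $Z^I$ be the word obtained by replacing each phase $\theta_t$ of the window with $\theta_t+s_t^I\xi_t$ and keeping all other data. It has the same law as $Z$.

Let $\mathcal F_a$ be the $\sigma$-field generated by all data and signs except the triples $(\theta_t,\xi_t,e_t)$, $t>a$, of this window. For $I=(a,b]$, define
$$P_I=\Pr[F_I(Z)\ne F_I(Z^I)\mid\mathcal F_a],\qquad\Psi_I=\mathbb E\min(P_I,1/16).$$

**Proposition 12** *If $I$ has rank 0, then $\Psi_I\ge1/16-2\epsilon_I$.*

*Proof* Let $I=\{t\}$, $\ell=\ell_{i-1}$, and $Q=N^\ell$. We first claim that, among words that are not bad for $I$, the values of $Z[t-1]$ and $F_I(Z)$ leave at most $2J\sqrt Q$ possibilities for the content of the slot that opens block $t$.

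For such a word, typicality implies that $F_I(Z)$ is a subtree whose nodes all have height at least $o+tp$. Since $h(Z[t-1])\le o+(t-1)p$, the path from $Z[t-1]$ to the nearest node of this subtree has length at least $p=J\ell$. Mark its nodes at distances $\ell,2\ell,\dots,J\ell$ from $Z[t-1]$. The marked nodes depend only on $Z[t-1]$ and $F_I(Z)$.

They lie on the path from $Z[t-1]$ to $Z[t+1]$. Hence each of them lies on the path of some prefix pair in blocks $t$ and $t+1$. The path of a pair at distance $d\ge\ell/2$ contains at most $\min(d/\ell+1,J)\le3\min(d,p)/\ell$ marked nodes. Since $Z$ is not bad, such pairs cover fewer than $J$ of them.

So some marked node is within distance $\ell/2$ of the longer member of a prefix pair in these blocks. That prefix contains the slot that opens block $t$. By Proposition 1(ii), there are at most $2J\sqrt Q$ candidates for it, which proves the claim.

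Now condition on everything except $e_t$, and suppose that $|\theta_t|\le k/8$. Given $\mathcal F_{t-1}$, this event has probability at least $1/8$. Since $s_t^I=k/2$, the word $Z$ depends only on $e_t^0$, and $Z^I$ depends only on $e_t^1$. The prefixes $Z[t-1]$ and $Z^I[t-1]$ are fixed.

For a cluster $C$, let $X_C$ be the set of values of $e_t^0$ for which $Z$ is not bad and $F_I(Z)=C$. Define $Y_C$ in the same way from $e_t^1$ and $Z^I$. Each of the two families consists of disjoint sets of size at most $2J\sqrt Q$. By Proposition 3 and the Cauchy–Schwarz inequality,
$$\sum_C\Pr[e_t^0\in X_C,\ e_t^1\in Y_C]\le\frac{2J}{\sqrt Q}+\frac14\le\frac12 .$$
Hence $P_I\ge1/16-\Pr[Z\text{ or }Z^I\text{ is bad for }I\mid\mathcal F_{t-1}]$. The same lower bound holds for $\min(P_I,1/16)$, and we take expectations. □

**Proposition 13** *If $I$ has positive rank, then $\Psi_I\ge\frac1{32}\sum_{I'}\Psi_{I'}-\epsilon_I/4$, where $I'$ ranges over the children of $I$.*

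*Proof* Let $I=(a,b]$ have rank $j$, and let $Z^+$ be the word $Z^{I'}$ common to all its children. We first show that
$$\Pr[F_I(Z)\ne F_I(Z^+)\mid\mathcal F_a]\le7P_I. \tag{6}$$

For $q=0,\dots,7$, define a word $Z_q$ by changing the phases of the window as follows. For $t>a$, the phase is $\theta_t+qs_t^I\xi_t$. For $t\le a$, it is $\theta_t$ if $q$ is even and $\theta_t+s_t^I\xi_t$ if $q$ is odd. Then $Z_0=Z$ and $Z_7=Z^+$.

Given $\mathcal F_a$, the phases and signs with $t>a$ are uniform and independent. Therefore $(Z_q,Z_{q+1})$ for even $q$, and $(Z_{q+1},Z_q)$ for odd $q$, have the conditional law of $(Z,Z^I)$. The union bound gives (6).

Take every second child of $I$, starting with either the first or the second, and call these $I_1,\dots,I_{16}$ in increasing order. Write $I_q=(a_q,b_q]$. Let $E_q$ be the event $F_{I_q}(Z)\ne F_{I_q}(Z^+)$, and let $E=\bigcup_qE_q$. For $q<16$ we have $2b_q-a_q=a_{q+1}$, so $E_q$ is $\mathcal F_{a_{q+1}}$-measurable. Splitting $E$ according to the first event that occurs gives
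$$\Pr[E\mid\mathcal F_a]=\sum_q\mathbb E\big[\mathbf 1_{\text{none of }E_1,\dots,E_{q-1}}\,P_{I_q}\,\big|\,\mathcal F_a\big]\ \ge\ S-\Pr[E\mid\mathcal F_a], \tag{7}$$
where
$$S=\sum_q\mathbb E[\min(P_{I_q},1/16)\mid\mathcal F_a]\le1.$$
For the inequality in (7), first replace $P_{I_q}$ by $\min(P_{I_q},1/16)$. Dropping the indicator then increases each of the 16 terms by at most $\Pr[E\mid\mathcal F_a]/16$.

Suppose that $Z$ is not bad for $I$. Its prefixes from $Z[2b_q-a_q]$ to $Z[2b-a]$ have height at least $o+b_qp+32^{j-1}p-1$. Consecutive ones are at distance less than $32^{j-1}p/2\le32^{j-1}p-1$. By (5), they all lie in one $(o+b_qp)$-cluster. As $b_q\le b$, it follows that $F_{I_q}(Z)$ is the $(o+b_qp)$-cluster that contains $F_I(Z)$. The same argument applies to $Z^+$.

Let $\mathcal B$ be the event that $Z$ or $Z^+$ is bad for $I$. We have shown that, outside $\mathcal B$, the event $E$ implies $F_I(Z)\ne F_I(Z^+)$. By (6) and (7),
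$$S\le14P_I+2\Pr[\mathcal B\mid\mathcal F_a].$$
Since also $S\le1$, we obtain
$$S/16\le\min(P_I,1/16)+\Pr[\mathcal B\mid\mathcal F_a]/8 .$$
Take expectations, and average over the two choices of the 16 children. □

### 6.2 Summing over the scales

Define the *charge at scale $i$* of a distance $d$ as $\chi_i(d)=\min(d,\ell_i)$ if $d\ge\ell_{i-1}/2$, and as $\chi_i(d)=0$ otherwise.

The *charge of an $i$-window* is the sum of the expected charges at scale $i$ of the prefix pairs of all slots inside it, of its own shift pair, and of its own test pair. Each is multiplied by its factor.

**Proposition 14** *If the game has value at most $\eta$, then every $i$-window with $i\ge1$ has charge at least $\ell_i/26200$.*

*Proof* Let $X_{\rm pre}$, $X_{\rm shift}$, and $X_{\rm test}$ be the three contributions to the charge, and let $F=F_{[m]}$. Let $\bar\epsilon_j$ be the average of $\epsilon_I$ over the intervals of rank $j$. Propositions 12 and 13 give
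$$\Pr[F(Z)\ne F(Z^{[m]})]\ \ge\ \Psi_{[m]}\ \ge\ \frac1{16}-2\sum_{j=0}^g\bar\epsilon_j. \tag{8}$$

Each block belongs to $\hat I$ for at most two intervals of each rank. For rank 0, Markov's inequality gives
$$\bar\epsilon_0\le\zeta+\frac{6X_{\rm pre}}{mp}=\zeta+\frac{12X_{\rm pre}}{\ell_i}.$$
For $j\ge1$, the union bound gives
$$\bar\epsilon_j\le\zeta+\frac4{\ell_i}\sum_{\text{slots}}32^jp\,\Pr[d\ge32^jp/64],$$
where the sum runs over the slots of the window and $d$ is the distance of the prefix pair of the slot. For every $d$, the geometric sum $\sum_{j=1}^g32^jp\,\mathbf 1_{d\ge32^jp/64}$ is at most $128\chi_i(d)$. Hence
$$\sum_j\bar\epsilon_j\le(g+1)\zeta+524X_{\rm pre}/\ell_i. \tag{9}$$

Next we bound the left-hand side of (8) from above. Suppose that $F$ separates a shift or test pair whose first member is a prefix of a typical word. By (5), the distance of the pair exceeds $mp-1\ge\ell_i/4$. So $F$ separates the shift pair with probability at most $\zeta+4X_{\rm shift}/\ell_i$, and the test pair with probability at most $\zeta+4X_{\rm test}/(J\ell_i)$.

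The second member of the shift pair differs from $Z^{[m]}[2m]$ only in the table of the window, which is $\Phi_{\theta,\xi}\circ x$ instead of $x$. Each of these two tables is uniform given $\xi$ and all the other data. Compare both with an independent uniform table, and apply Proposition 8(ii) for each fixed value of the data other than $(v,x)$. This yields
$$\Pr[F(Z)\ne F(Z^{[m]})]\le\zeta+\frac{4X_{\rm shift}}{\ell_i}+2\Big(2J\zeta+\frac{8X_{\rm test}}{\ell_i}+\frac1{100}\Big). \tag{10}$$

Since $g,J\le L$, we have $(2g+4J+3)\zeta\le1/400$. Combining (8), (9), and (10) gives
$$\frac{1048X_{\rm pre}+4X_{\rm shift}+16X_{\rm test}}{\ell_i}\ \ge\ \frac1{16}-\frac1{50}-\frac1{400}=\frac1{25},$$
which implies the statement. □

**Theorem 2** *There are absolute constants $c,\varepsilon_0>0$ with the following property. If the Unique Games Conjecture holds, then for every fixed $\varepsilon\in(0,\varepsilon_0)$ it is $\mathcal{NP}$-hard to distinguish instances of the LPLP with*
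$$\mathrm{OPT}\le\varepsilon\log n\qquad\text{from those with}\qquad\mathrm{OPT}\ge c\,\varepsilon\,\psi(1/\varepsilon)\log n .$$

*Proof* We first observe that $\sum_{i=1}^J\chi_i(d)\le5d$. Indeed, let $i^*\le J$ be the largest index with $\ell_{i^*-1}\le2d$; if there is none, the sum is zero. The term of index $i^*$ is at most $d$, and the earlier terms sum to at most $2\ell_{i^*-1}\le4d$.

Suppose that the game has value at most $\eta$. By (3) and Proposition 14, the $i$-windows have total charge $\Omega(L)$ for each $i\in[J]$. By the observation, every UBT satisfies $\sum\hat w_{ab}d(a,b)=\Omega(JL)$. Hence $\mathrm{OPT}=\Omega(J\log N)$.

Recall that $L\log N\le\log n\le2L\log N$. Together with Proposition 10, this gives absolute constants $C_1,c_1>0$ such that
$$\text{value}\ge1-\eta\ \Rightarrow\ \mathrm{OPT}\le\frac{C_1}L\log n,\qquad\quad\text{value}\le\eta\ \Rightarrow\ \mathrm{OPT}\ge\frac{c_1J}L\log n .$$

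Given a small $\varepsilon$, choose the largest $J$ for which $\ell_J=(2mJ)^J\le1/\varepsilon$. Since $\log\ell_J=O(J\log J)$, we have $J=\Omega(\psi(1/\varepsilon))$. Choose as $L$ a multiple of $\ell_J$ between $C_1/\varepsilon$ and $(C_1+1)/\varepsilon$. Finally, take $\eta$ from Proposition 8 and $R$ from Conjecture 1. All these parameters depend only on $\varepsilon$, so the reduction runs in polynomial time. □

Since $\psi(1/\varepsilon)\to\infty$ as $\varepsilon\to0$, we obtain the following consequence.

**Corollary 2** *Assume the Unique Games Conjecture and $\mathcal P\ne\mathcal{NP}$. Then neither the LPLP nor the minimization of the mean cross-entropy of sources of arbitrary importance can be approximated within a constant factor in polynomial time. Moreover, every family of relaxations of $\Theta_n$ over which linear functions can be minimized in polynomial time has an unbounded gap on nonnegative objectives.*

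## 7 Open questions

Theorems 1 and 2 match for every fixed small $\varepsilon$, but they do not determine the best ratio as a function of $n$ alone. The Unique Games Conjecture concerns constant parameters, whereas the ratio in Corollary 1 corresponds to values of $\varepsilon$ that tend to zero with $n$. Whether $\log\log n/\log\log\log n$ is the right order remains open.

A second question concerns equally important sources. The constant in Corollary 1 is large, and the algorithm relies on the ellipsoid method. We do not know the best constant, or whether a combinatorial algorithm achieves a small one.

Finally, both proofs use the nonnegativity of the weights. Objectives with coefficients of both signs, which arise when separating over $\mathrm{Conv}(\Theta_n)$, are not covered.
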